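\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Two Waves of a Single Social Network Generically Identify\\ Markov Contagion at Any Fixed Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study causal peer effects when a binary outcome is recorded twice on one social network and may travel along any number of ties in between. The outcome follows a time-homogeneous Markov process with direct transmission and unobserved local shocks. Its rates are arbitrary positive functions of finitely many observed types and neighborhood summaries. For every fixed spacing between the waves, and outside a set of rates of arbitrarily small measure, we show that the rates are globally identified and that a least squares estimator is $\sqrt n$-consistent and asymptotically normal. For locally convergent networks the exceptional set has measure zero, and it cannot be removed in general. We obtain inference for interventions on outcomes and on ties at any fixed horizon, and confidence regions that are valid even on the exceptional set. We assume uniformly integrable squared degrees, bounded attention to alters, enough low-degree neighborhoods and positivity at the first wave. We do not assume stationarity or weak contagion.
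\end{abstract}

\section{Introduction}

Most evidence about social contagion comes from panel studies in which one network is surveyed a few times, often years apart. Between surveys a behavior can pass from a subject to a friend, on to the friend's friends, and back again. None of these events is recorded. Whether such data reveal the causal effect of one person on another is a basic question, and it remains even when there is no unmeasured confounding.

Building on van der Laan (2014), Ogburn, Sofrygin, D\'iaz and van der Laan (2017; hereafter OSDV) developed causal inference for a single network with both direct transmission and latent dependence. Their treatment of peer effects (their Section 4.2) requires the waves to be so close together that the outcome crosses at most one tie. The alternative of Tchetgen Tchetgen, Fulcher and Shpitser (2021) assumes a Markov random field, which most contagion processes do not generate (Ogburn, Shpitser and Lee, 2020). Continuous-time models allow unrestricted transmission and are routinely fitted to panels (Snijders, 2001; Steglich, Snijders and Pearson, 2010; Hill et al., 2010). We know of no theorem that gives their global identification and consistency from two widely spaced waves of one network.

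One obstacle is aliasing: distinct generators can have the same transition matrix (Phillips, 1973; Singer and Spilerman, 1976). For a fixed state space, Blevins (2017) showed that linear restrictions generically remove aliases, and Kashaev, Lazzati and Xiao (2026) applied this to peer effects in a fixed group with a long time series. Those results start from a known transition matrix. We observe one draw from one row of a $2^n\times2^n$ matrix, and need identification whose strength does not decay with $n$.

We prove such a result for every fixed spacing, and derive estimation and inference from it. The starting point is that a generator commutes with its transition operator, a fact used for identification by Hansen and Scheinkman (1995). The closest technical precedent is the work of Cedillo Vayson de Pradenne, Cotler and Huang (2026) on quantum Hamiltonians. They certify a commutator condition at a witness point and transfer it to a random long time by Hermitian spectral theory. Their bound is inverse polynomial in $n$, and they recover the Hamiltonian up to scale from polynomially many experiments. Our generators are not self-adjoint and we have one realization. We use analytic continuation that is uniform in $n$, together with a single explicit witness that works whatever the local topology.

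Our model and that of OSDV are not nested. We remove their restriction on transmission, and in exchange we give the latent dependence after baseline a Markov structure. Both models exclude confounding by persistent unobserved traits (Shalizi and Thomas, 2011).

\section{Background and setting}

\subsection{Motivating example}

In the Framingham Heart Study, obesity was recorded at examinations several years apart (Christakis and Fowler, 2007). Suppose that two friends both became obese between examinations. Either may have influenced the other. Both may have been influenced by a third person who had lost the weight again by the second examination. An unrecorded event may also have affected both at once. We want to estimate the rates of transmission and of shared events, and to predict the consequences of changing outcomes or ties.

\subsection{Networks and asymptotic framework}

Let $\mathbf A$ be the adjacency matrix of an undirected network on $n$ nodes, with $A_{ii}=1$. The \emph{alters} of $i$ are the nodes $j\ne i$ with $A_{ij}=1$. Put $K_i=\sum_jA_{ij}$ and $\Pi(i,j)=A_{ij}/K_i$, and let $B(i,R)$ be the set of nodes within $R$ ties of $i$. Each node has an observed type $W_i$ in a fixed finite set, which may record covariates and degree. We observe outcomes $\mathbf X\in\{0,1\}^n$ at time $0$ and $\mathbf Y\in\{0,1\}^n$ at time $T$.

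We condition on the network and the types, and let $n\to\infty$. The spacing $T>0$ is arbitrary but fixed. So are the integers $b,r\ge2$ and the constant $\eta>0$ used below.

\section{Methods}

\subsection{Structural model}

For $x\in\{0,1\}^n$, let $x^U$ be $x$ with the coordinates in $U$ flipped. The outcomes change through two mechanisms.

\emph{Direct transmission.} In state $x$, node $i$ flips at rate
\[
c_i(x)=\sum_k\pi_{ik}\,\lambda\{x_i,s_{ik}(x),W_i\}.
\]
Each $s_{ik}$ is a known summary of the outcomes in a set $R_{ik}\not\ni i$. It takes values in a fixed finite set and satisfies $s_{ik}(\mathbf 0)=0$. The finitely many known weights $\pi_{ik}>0$ sum to one over $k$. A typical node has a single summary $s_i$, such as its number of obese alters. Several summaries accommodate hubs. For example, a node with more than $d$ alters may consult $d$ of them at random and respond as a node with $d$ alters would. The function $\lambda$ is unknown and need not be monotone or additive.

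\emph{Latent shocks.} There is a known, possibly empty, family $\mathcal S$ of sets of at least two nodes, such as households. Each $S\in\mathcal S$ has a class $u(S)$ in a fixed finite set, and the class determines $|S|$. For $z\in\{0,1\}$, an unobserved event sets every outcome in $S$ to $z$ at the unknown rate $\nu\{z,u(S)\}$.

Collect the values of $\lambda$ and $\nu$ at the arguments that can occur into $\theta\in\Theta=[\underline\theta,\bar\theta]^p$, where $0<\underline\theta<\bar\theta<\infty$. The generator is linear in $\theta$, and we write
\[
Q_\theta=\sum_{a=1}^p\theta_aQ_a,\qquad P_\theta=e^{TQ_\theta}.
\]
The structural errors are the Poisson clocks that drive the two mechanisms. They are independent of $\mathbf X$, which is the assumption of no unmeasured confounding. Hence $E\{f(\mathbf Y)\mid\mathbf X\}=P_\theta f(\mathbf X)$.

Call $i$ \emph{ordinary} if some node is at distance $r+2$ from $i$, and every $j\in B(i,3r)$ has at most $b$ alters and a single summary that determines how many of them have outcome 1. Precisely, that number must equal $N\{s_j(x),W_j\}$ for a fixed function $N$. The summary may contain further information. The rate $\lambda(y,v,w)$ is \emph{in use} at $i$ if $W_i=w$ and $v$ is in the range of $s_i$. The rate $\nu(z,u)$ is in use at $i$ if $i$ lies in a set of class $u$. We assume the following for all large $n$.

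\begin{itemize}
\item[(B1)] \emph{Bounded attention.} Each $|R_{ik}|\le b$, and $\sum_k\pi_{ik}I\{j\in R_{ik}\}\le b\sum_{t=1}^r\Pi^t(i,j)$. Sets in $\mathcal S$ have size at most $b$ and diameter at most $r$, and each node lies in at most $b$ of them.
\item[(B2)] \emph{Sparsity.} $\lim_{M\to\infty}\limsup_n n^{-1}\sum_iK_i^2I\{K_i>M\}=0$.
\item[(B3)] \emph{Replication.} Every coordinate of $\theta$ is in use at $\eta n$ or more ordinary nodes. There is a fixed connected graph on the types such that, for each of its edges $ww'$, at least $\eta n$ ordinary nodes of type $w$ have an alter of type $w'$.
\item[(B4)] \emph{Positivity.} Possibly on an enlarged probability space, there are variables $\xi_i\in\{0,1,*\}$ with $X_i=\xi_i$ whenever $\xi_i\neq*$. They have a dependency graph of bounded degree, and $P(\xi_U=x_U)\ge\eta^{|U|}$ for all $U$ and all $x\in\{0,1\}^n$.
\end{itemize}
In a dependency graph, collections indexed by disjoint sets with no edge between them are independent.

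On a network of bounded degree, the condition on summaries in (B1) says only that they are local. It also holds for the hubs described above. Assumption (B2) permits power laws with exponent above 3, and is compatible with a maximum degree of any order $o(\sqrt n)$.

Assumption (B4) permits dependence of unlimited range at baseline. It holds if $P(X_i=1\mid X_1,\dots,X_{i-1})\in[\eta,1-\eta]$: generate $\mathbf X$ sequentially from independent uniforms, and let $\xi_i$ record whether the $i$th uniform is below $\eta$ or above $1-\eta$. It also holds if the process ran, from any state, for a fixed positive time before the first wave. To see this, split off from each $c_i$ two clocks of rate $\underline\theta$ that set node $i$ to 0 and to 1. Let $\xi_i=z$ if the last clock to act on $i$ in that period was the one of these that sets it to $z$.

\subsection{Causal estimands}

An intervention draws the initial state from a user-specified distribution $g^*$, which may be degenerate and may depend on covariates. It may also change the network by replacing the summaries and their weights. We require only that each new summary read at most $b$ nodes and produce arguments of $\lambda$ that are coordinates of $\theta$. Let $Q^*_\theta$ be the resulting generator and $y_i$ the $i$th coordinate function. The expected average potential outcome at a fixed horizon $t^*$ is
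\[
\psi_n(\theta)=\frac1n\sum_{i=1}^n\sum_xg^*(x)\,\big(e^{t^*Q^*_\theta}y_i\big)(x).
\]
The horizon need not equal $T$, and the new network may differ from the old one globally.

\subsection{Identification and aliasing}\label{sec:alias}

The rates are not always identified. Suppose that there are no shocks, that each node has a spouse of the opposite type, and that its summary includes the spouse's outcome. Let one spouse flip at rate $\beta_1$ when the two disagree and at rate $\beta_2$ when they agree, and let the other do the reverse. A couple then has generator $\beta_1(R-I)+\beta_2(R^{-1}-I)$, where $R$ rotates its four states. The eigenvalues of $R-R^{-1}$ are $0$ and $\pm2\sqrt{-1}$. For $\beta>\pi/T$, the rates $(\beta,\beta)$ and $(\beta+\pi/T,\beta-\pi/T)$ therefore give the same $P_\theta$. The first process has no peer effects and the second does.

Any alias $\vartheta$ of $\theta$ satisfies $[Q_\vartheta,P_\theta]=0$, where the bracket denotes the commutator. This equation is linear in $\vartheta$, so it can rule out distant aliases as well as nearby ones. Let $\cU$ consist of the nonempty sets of at most $b+1$ nodes contained in $B(i,2r)$ for some ordinary $i$, and put $y_U=\prod_{j\in U}y_j$. Define the $p\times p$ matrix
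\[
G_n(\theta)_{aa'}=\frac1n\sum_{U\in\cU}2^{-n}\sum_x[Q_a,P_\theta]y_U(x)\;[Q_{a'},P_\theta]y_U(x),
\]
and let $\delta_n(\theta)$ be the sum of its principal minors of order $p-1$. Since $G_n(\theta)\theta=0$, this is the product of its $p-1$ largest eigenvalues. It does not depend on the outcome data. A sequence $\theta_n$ is \emph{regular} if it stays in a compact subset of the interior of $\Theta$ and $\liminf_n\delta_n(\theta_n)>0$.

\subsection{Estimation}

Let $\cF$ be the list of functions $y_i$ ($i\le n$), $y_U$ and $Q_ay_U$ ($U\in\cU$, $a\le p$). It has $O(n)$ members. Put $m_f(\vartheta)=P_\vartheta f(\mathbf X)$, the mean of $f$ when the process is run forward from the first wave. Our estimator $\hat\theta$ is a measurable minimizer over $\Theta$ of
\[
M_n(\vartheta)=\frac1n\sum_{f\in\cF}\{f(\mathbf Y)-m_f(\vartheta)\}^2 .
\]
It requires no model for $\mathbf X$. Its sandwich variance is $\Sigma_n=J_n^{-1}V_nJ_n^{-1}$, where
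\[
J_n(\theta)=\frac1n\sum_f\nabla m_f(\theta)\nabla m_f(\theta)^\top,\qquad
V_n(\theta)=\frac1n\Var_\theta\Big\{\sum_f\nabla m_f(\theta)f(\mathbf Y)\Bigm|\mathbf X\Big\}.
\]
With $\|\cdot\|$ the supremum norm on $\{0,1\}^n$, also define
\[
D_n(\vartheta,\theta)^2=\frac1n\sum_f\|P_\vartheta f-P_\theta f\|^2 .
\]

\subsection{Asymptotic normality}

The networks \emph{converge locally} if, for each $R$, the distribution of the ball of radius $R$ around a uniformly chosen node converges in total variation. Balls are taken up to isomorphism and carry their types, summaries, weights and classified shock sets.

\begin{theorem}\label{thm:main}
Assume (B1)--(B4), and fix any $T>0$ and $0<\underline\theta<\bar\theta<\infty$.
\begin{itemize}
\item[(a)] We have
\[
\lim_{\delta\downarrow0}\ \limsup_n\ \mathrm{Leb}\{\theta\in\Theta:\delta_n(\theta)<\delta\}=0 .
\]
If the networks converge locally, every fixed $\theta\in\Theta$ outside a closed set of Lebesgue measure zero is regular.
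\item[(b)] If $\theta_n$ is regular, there is $c>0$ such that $D_n(\vartheta,\theta_n)\ge c|\vartheta-\theta_n|$ for all $\vartheta\in\Theta$ and all large $n$.
\item[(c)] If the true values $\theta_n$ are regular, then $\hat\theta-\theta_n=O_P(n^{-1/2})$ and
\[
\sqrt n\,\Sigma_n(\hat\theta)^{-1/2}(\hat\theta-\theta_n)\overset{d}{\longrightarrow}N(0,I_p).
\]
\end{itemize}
\end{theorem}

The proof is in the Appendix. A complete record of every clock has Fisher information $O(n)$, so two waves achieve the same rate as continuous surveillance. The constants may deteriorate rapidly with $T$, and we do not quantify this.

\subsection{Inference}

Rates with no peer effects need not be regular, so we also give a procedure whose validity does not depend on regularity. Let $\Lambda_n(\vartheta)=n\{M_n(\vartheta)-\min_\Theta M_n\}$. Let $q_n(\vartheta)$ be its $1-\alpha$ quantile when $\mathbf Y$ is generated from the observed $\mathbf X$ with rates $\vartheta$. Test inversion gives the region $\mathcal C_n=\{\vartheta\in\Theta:\Lambda_n(\vartheta)\le q_n(\vartheta)\}$.

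\begin{theorem}\label{thm:inf}
Under the assumptions of Theorem \ref{thm:main}, and for fixed $\alpha\in(0,1)$:
\begin{itemize}
\item[(a)] Along a regular sequence, $\psi_n(\hat\theta)-\psi_n(\theta_n)=O_P(n^{-1/2})$. If also $\liminf_n|\nabla\psi_n(\theta_n)|>0$, then
\[
\frac{\sqrt n\{\psi_n(\hat\theta)-\psi_n(\theta_n)\}}{\{\nabla\psi_n(\hat\theta)^\top\Sigma_n(\hat\theta)\nabla\psi_n(\hat\theta)\}^{1/2}}\overset{d}{\longrightarrow}N(0,1).
\]
\item[(b)] For every $n$ and $\theta\in\Theta$, the region $\mathcal C_n$ has coverage at least $1-\alpha$. Along a regular sequence, $\mathcal C_n$ and $\psi_n(\mathcal C_n)$ have diameter $O_P(n^{-1/2})$.
\item[(c)] For every sequence $\theta_n\in\Theta$, regular or not, effects of the first wave on the second are consistently estimated:
\[
\max_{x}\Big|\frac1n\sum_i\{P_{\hat\theta}y_i(x)-P_{\theta_n}y_i(x)\}\Big|\overset{P}{\longrightarrow}0 .
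\]
\end{itemize}
\end{theorem}

\section{Extensions}

\subsection{Ties that change between waves}

People may form and drop ties because of their outcomes. Suppose that ties can form only along the edges of a known opportunity graph of bounded degree, and that ties and outcomes are both recorded at the two waves. Treat each potential tie as an additional binary node whose alters are its two endpoints. Let a person's summary be the number of current friends and the number of those with outcome 1. Let a tie's summary be the number of its endpoints with outcome 1 and their number of common friends.

This is an instance of our model with $r=2$. The rates for persons describe influence, and the rates for ties describe selection and triadic closure. If the enlarged network satisfies (B1)--(B4), Theorem \ref{thm:main} shows that two waves generically separate selection on the outcome, influence and shocks.

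\subsection{Parsimonious models}

A submodel has measure zero in $\Theta$, so it needs its own check. The proofs use the richness of the model only in Lemma \ref{lem:witness}. They apply to a linear submodel as soon as it contains a point for which that lemma holds within the submodel.

Consider the model that Hill et al.\ (2010) fitted to the Framingham data. It has no shocks, $\lambda(0,v,w)=\beta_0+\beta_1N(v,w)$ and $\lambda(1,v,w)=\beta_2$. Take any point with $\beta_1>0$ and a direction $h=(h_0,h_1,h_2)$. After subtracting a multiple of the point, we may assume $h_1=0$. The commutator entries that flip both ends of a tie at an ordinary node, from states $(0,0)$ and $(0,1)$, are $2h_0\beta_1$ and $-h_2\beta_1$. They vanish only if $h=0$. Both theorems therefore hold for this model, with $\Theta$ a positive box for $(\beta_0,\beta_1,\beta_2)$.

\section{Conclusion}

Within a homogeneous Markov model, and outside an exceptional set of rates, peer effects can be estimated at the parametric rate without observing individual transmissions. Two waves of one sparse network suffice at any fixed spacing. We have not described the exceptional set explicitly, and we do not claim that least squares is efficient. Time-varying rates and persistent latent traits lie outside the model.

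\appendix
\part*{Appendix}

\section{Overview of the proofs}

Section \ref{sec:A} shows that $P_\theta f$ extends to complex $\theta$ with bounds uniform in $n$, and proves a central limit theorem. Section \ref{sec:B} finds a generator that commutes only with its own multiples. This makes $\delta_n$ positive at one small parameter value, and analytic continuation gives Theorem \ref{thm:main}(a). Section \ref{sec:C} recovers the direction of $\theta$ and then its length, and shows that the single observed $\mathbf X$ suffices. Section \ref{sec:D} completes the proofs.

Constants $c,C>0$ do not depend on $n$, the node, or the truncation level $M$ below. Constants $C_M$ may depend on $M$. By the definition of ordinary nodes, each $f\in\cF$ has $\|f\|\le C$ and depends on a set $U_f$ of at most $C$ nodes, and each node lies in at most $C$ of these sets. Write $\osc_jg=\max_x|g(x^j)-g(x)|$. By (B1),
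\begin{equation}\label{eq:Qbound}
\|Q_hg\|\le C|h|\sum_j\osc_jg\qquad(h\in\mathbb R^p).
\end{equation}

\section{Analytic continuation and a central limit theorem}\label{sec:A}

We use the graphical construction of Harris (1972). For each $(i,k,y,v)$ there is a \emph{rule} that flips $i$ if $(x_i,s_{ik}(x))=(y,v)$. It has target $\{i\}$, input $R_{ik}$ and weight $\pi_{ik}$. For each $(S,z)$ there is a rule that sets $S$ to $z$. It has target $S$, no input and weight 1. A rule fires at its weight times the corresponding coordinate $\theta_a$. The total weight of the rules targeting any one node is bounded.

Put $t_1=\bar\theta/\underline\theta$ and $L=3t_1\bar\theta$. Give each rule candidate firing times in $[0,T]$ at $L$ times its weight, and retain each candidate with probability $\theta_a/L$.

To evaluate $f(\mathbf Y)$, start with the set $U_f$ at time $T$ and move backward. At each candidate whose target meets the current set, count the candidate and add its input to the set. Let $N_f$ be the count and $\cD_f$ the final set. Then $f(\mathbf Y)$ is determined by the counted candidates, their retention marks, and $\mathbf X$ on $\cD_f$. We have $|\cD_f|\le C+bN_f$. The count is dominated by a pure birth process with rates $C(1+N)$, so
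\begin{equation}\label{eq:tail}
Ee^{cN_f}\le C.
\end{equation}

For an integer $M$, let $B_f$ consist of $U_f$ and all nodes reachable from it by a path of length at most $M$ whose nodes all have $K_j\le M$. Then $|B_f|\le C_M$, and each node lies in at most $C_M$ of the sets $B_f$. Put
\[
\epsilon_f=P(\cD_f\not\subset B_f)^{1/2},\qquad \bar\epsilon^{\,2}=n^{-1}\sum_f\epsilon_f^2 .
\]

\begin{lemma}[Localization]\label{lem:local}
We have $\sum_fP(j\in\cD_f)\le CK_j$ and $\lim_{M\to\infty}\limsup_n\bar\epsilon=0$.
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_{t=1}^r\Pi^t$. A node enters $\cD_f$ through a chain of candidates at decreasing times. Taking the expected number of such chains and using (B1),
\begin{equation}\label{eq:chain}
P(j\in\cD_f)\le\sum_{i\in U_f}\sum_{m\ge0}\frac{C^m}{m!}\Gamma^m(i,j).
\end{equation}
The matrix $\Gamma^m$ is a sum of $r^m$ powers $\Pi^t$ with $t\le rm$. Since $K_i\Pi^t(i,j)=K_j\Pi^t(j,i)$, we have $\sum_i\Pi^t(i,j)\le K_j$. This proves the first claim.

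A walk with kernel $\Pi$ from $i\in U_f$ can be outside $B_f$ after $t\le M$ steps only if it has visited a node with $K_l>M$. The probabilities of such a visit sum over $i$ to at most $(t+1)\sum_lK_lI\{K_l>M\}$. Summing \eqref{eq:chain} over $j\notin B_f$ and over $f$ gives
\[
\bar\epsilon^{\,2}\le \frac Cn\sum_lK_lI\{K_l>M\}+C\sum_{m>M/r}\frac{C^m}{m!}.
\]
The second claim follows from (B2).
\end{proof}

\begin{lemma}[Uniform analytic continuation]\label{lem:analytic}
There is a bounded convex open set $\Omega\subset\mathbb C^p$, containing $[0,L]^p$ and independent of $n$, on which
\[
\|P_\theta f\|\le C,\qquad\sum_j\osc_jP_\theta f\le C,\qquad\sum_{j\notin B_f}\osc_jP_\theta f\le C\epsilon_f
\]
for all $f\in\cF$. The same bounds hold for the first and second derivatives in $\theta$.
\end{lemma}

\begin{proof}
Condition on the candidates and sum over the marks of the $N_f$ counted ones. This writes $P_\theta f(x)$ as the expectation of a polynomial in $\theta$. Each term is a value of $f$ multiplied by $N_f$ factors of the form $\theta_a/L$ or $1-\theta_a/L$.

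If every $\theta_a\in\mathbb C$ is within $\epsilon_0$ of $[0,L]$, the polynomial has modulus at most $\|f\|(1+2\epsilon_0/L)^{N_f}$. For small $\epsilon_0$, \eqref{eq:tail} shows that its expectation is bounded and holomorphic. It therefore still equals the entire function $P_\theta f(x)$. The polynomial depends on $x_j$ only if $j\in\cD_f$, so
\[
\osc_jP_\theta f\le2\|f\|\,E\big[(1+2\epsilon_0/L)^{N_f}I\{j\in\cD_f\}\big].
\]
After halving $\epsilon_0$, Cauchy's estimates bound the oscillations of the derivatives by a constant times the same quantity. Sum over all $j$, or over $j\notin B_f$, and apply Cauchy--Schwarz and \eqref{eq:tail}.
\end{proof}

\begin{lemma}[Central limit theorem]\label{lem:clt}
Condition on any value of $\mathbf X$, let $\theta\in\Theta$, and put $\zeta_f=f(\mathbf Y)-m_f(\theta)$. For bounded constants $a_f$, we have $E|\sum_fa_f\zeta_f|^2\le Cn$. If the $a_f$ are real and this variance is at least $cn$, the standardized sum converges to $N(0,1)$, uniformly in $\mathbf X$, $\theta$ and the $a_f$. Moreover, $V_n(\theta_n')-V_n(\theta_n)\to0$ uniformly in $\mathbf X$ whenever $\theta_n,\theta_n'\in\Theta$ and $\theta_n'-\theta_n\to0$.
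\end{lemma}

\begin{proof}
Group the marked candidate processes into independent blocks according to their targets. The exploration for $f$ reveals, one at a time, the blocks whose targets meet $\cD_f$. Let $Z_f=f(\mathbf Y)I(E_f)$, where $E_f$ is either the sure event for all $f$, or $\{\cD_f\not\subset B_f\}$ for all $f$.

We use a standard resampling argument. Take independent realizations $\omega,\omega'$. Let $\omega''$ agree with $\omega$ on the blocks revealed for $f$ in $\omega$, and with $\omega'$ elsewhere. Then $\omega''$ has the law of $\omega$, and $Z_f(\omega'')=Z_f(\omega)$. Also $Z_g(\omega'')=Z_g(\omega')$ unless the exploration for $g$ in $\omega'$ reveals one of those blocks. Write $j\approx l$ if $j=l$ or if both lie in a common shock set. It follows that
\[
|\operatorname{Cov}(Z_f,Z_g)|\le C\sum_{j\approx l}P(E_f,\,j\in\cD_f)\,P(l\in\cD_g).
\]
Put $\tilde K_j=\sum_{l\approx j}K_l$. These numbers satisfy (B2), because the relation $\approx$ has bounded degree. By Lemma \ref{lem:local},
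\[
\Var\sum_fa_fZ_f\le C\sum_j\tilde K_j\sum_fP(E_f,\,j\in\cD_f).
\]
For the sure event this is at most $C\sum_j\tilde K_j^2\le Cn$. For the other choice, $E[|\cD_f|I(E_f)]\le C\epsilon_f$, so for every $M'$ it is at most
\[
C\sum_j\tilde K_j^2I\{\tilde K_j>M'\}+CM'n\bar\epsilon .
\]
Divided by $n$, this vanishes as $n$, then $M$, then $M'$ tend to infinity.

It therefore suffices to treat $f(\mathbf Y)I\{\cD_f\subset B_f\}$ for fixed large $M$. This variable depends only on the blocks whose targets meet $B_f$, so these variables have a dependency graph of degree at most $C_M$. For $m$ uniformly bounded variables with such a graph and total variance $\sigma^2$, the standardized sum is within $C_M(m\sigma^{-3}+m^{1/2}\sigma^{-2})$ of $N(0,1)$ in Wasserstein distance (Ross, 2011, Theorem 3.6). This proves the limit.

Finally, only $O(n)$ covariances of the truncated variables can be nonzero. Each involves candidates of bounded total intensity, and so is uniformly Lipschitz in $\theta$. The coefficients $\nabla m_f(\theta)$ are uniformly Lipschitz by Lemma \ref{lem:analytic}. This proves the last claim.
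\end{proof}

\section{Almost all rates are regular}\label{sec:B}

Define $\theta^\circ$ by $\nu=0$, $\lambda(0,v,w)=0$ and $\lambda(1,v,w)=2^{N(v,w)}$. It is an algebraic witness and does not lie in $\Theta$. Define $G_n^\circ$ as $G_n(\theta)$ with $Q_{\theta^\circ}$ in place of $P_\theta$.

\begin{lemma}[A universal witness]\label{lem:witness}
Every subsequential limit of $G_n^\circ$ has kernel $\mathbb R\theta^\circ$.
\end{lemma}

\begin{proof}
The kernel contains $\theta^\circ$. Let $h$ be in the kernel, and put $\Xi=[Q_h,Q_{\theta^\circ}]$. For $U\in\cU$, the function $\Xi y_U$ depends on boundedly many coordinates and takes values in a finite set that does not depend on $n$. If it is not identically zero, its mean square is therefore bounded below. Since $h^\top G_n^\circ h\to0$, all but $o(n)$ ordinary nodes $i$ are \emph{clean}, meaning that $\Xi y_U\equiv0$ for every $U\subset B(i,2r)$ with $|U|\le b+1$. By (B3), for large $n$ in the subsequence every coordinate of $\theta$ is in use at a clean node, and every edge of the graph on types is realized at a clean node.

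For such a set $U$, apply $\Xi$ to the function $y\mapsto\prod_{l\in U}I\{y_l\ne x_l\}$ and evaluate at $x$. This function is a linear combination of constants and monomials on subsets of $U$, so
\begin{equation}\label{eq:entries}
\sum_{U'\supset U}\Xi(x,x^{U'})=0 .
\end{equation}
In the rest of the proof, $c_l$ and $k_l$ denote the flip rates of $Q_{\theta^\circ}$ and $Q_h$, and $\gamma=\sum_lc_l$ and $\kappa=\sum_lk_l$ denote their totals.

\emph{Step 1: $h$ has no shocks.} Otherwise, choose a nonzero shock coordinate $h(z,u)$ whose sets have the largest size $s\ge2$, and a set $S$ of class $u$ that contains a clean node $i$. Some node is at distance $r+2$ from $i$, and $S\subset B(i,r)$. Hence there are adjacent nodes $j$ and $j'$ at distances 1 and 2 from $S$. Let $U=S\cup\{j\}$.

The matrix $\Xi$ has no entries that flip more than $s+1$ nodes, so \eqref{eq:entries} gives
\[
0=\Xi(x,x^U)=\sum_{l\in U}Q_h(x,x^{U\setminus l})\{c_l(x^{U\setminus l})-c_l(x)\}.
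\]
Here we used that, by maximality of $s$, the entry $Q_h(x,x^{U\setminus l})$ depends only on $x_{U\setminus l}$. Take $x=1-z$ on $S$ and $x_j=1$, and change $x_{j'}$ from 0 to 1. The terms with $l\in S$ do not change, while the term with $l=j$ doubles. That term must therefore be zero. It equals $h(z,u)\{c_j(x^S)-c_j(x)\}$, and the difference is nonzero because $j$ has alters in $S$ and they all flip in the same direction. This is a contradiction.

Both generators now flip single nodes. For a clean $i$ and distinct $l,m\in B(i,r)$, we claim that
\begin{align}
k_l(x)c_m(x^l)+k_m(x)c_l(x^m)&=c_l(x)k_m(x^l)+c_m(x)k_l(x^m),\label{eq:two}\\
k_l(x)\{\gamma(x)-\gamma(x^l)\}&=c_l(x)\{\kappa(x)-\kappa(x^l)\}.\label{eq:one}
\end{align}
Indeed, $\Xi(x,x^{\{l,m\}})$ vanishes for every $m\in B(i,2r)$ by \eqref{eq:entries}, which gives \eqref{eq:two}. It also vanishes for $m\notin B(i,2r)$, because then neither node reads the other. Applying \eqref{eq:entries} with $U=\{l\}$ now gives $\Xi(x,x^l)=0$, which is \eqref{eq:one}.

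\emph{Step 2: $h$ has no flips from 0 to 1.} Identify a state with its set of ones $S\subset B(i,r)$. For $l\in S$, the rate $c_l(S)$ is 2 raised to the number of alters of $l$ in $S$. Thus $\gamma(S)$ is strictly increasing in $S$. If $i\notin S$, then $c_i(S)=0$, and \eqref{eq:one} gives $k_i(S)=0$. These states realize every value of $s_i$. Hence $h(0,v,w)=0$ for all $v,w$.

\emph{Step 3: $h(1,0,w)$ does not depend on $w$.} Put $\mu_l=k_l(\{l\})=h(1,0,W_l)$. For $S=\{l,m\}$, equation \eqref{eq:one} gives $k_l(S)=\mu_l$ if $l$ and $m$ are not adjacent, and $k_l(S)=(4\mu_l+2\mu_m)/3$ if they are. A tie at a clean node $i$ lies in a connected triple $S=\{1,2,3\}\subset B(i,2)$. Abbreviate $k_l=k_l(S)$ and $\kappa=\kappa(S)$. We may subtract any multiple of $\theta^\circ$ from $h$.

If $S$ is a triangle, arrange that $\mu_1+\mu_2+\mu_3=0$. Then \eqref{eq:one} gives $k_l=\kappa/2+\mu_l$, and summing gives $\kappa=0$. Now \eqref{eq:two} reads $2(\mu_l+\mu_m)=0$ for each pair, so all three $\mu_l$ vanish.

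If $S$ is an induced path with center 2, arrange that $\mu_2=0$, and put $\sigma=\mu_1+\mu_3$. Then \eqref{eq:one} gives
\[
k_1=\kappa/2-\mu_3,\qquad k_2=2(\kappa-\sigma)/3,\qquad k_3=\kappa/2-\mu_1,
\]
and summing gives $\kappa=5\sigma/2$. Equation \eqref{eq:two} for the pair $\{1,3\}$ reads $3\sigma=8\sigma/3$, so $\sigma=0$. For the pair $\{1,2\}$ it then reads $2\mu_1=8\mu_1/3$, so $\mu_1=\mu_3=0$.

In both cases the three original values agree. The claim follows because the graph on types is connected.

\emph{Step 4: induction.} Subtract a multiple of $\theta^\circ$ so that every $\mu_l=0$. Let $i$ be clean, let $S\subset B(i,r)$ have at least two elements, and suppose that all the rates $k_l$ vanish on proper subsets of $S$. By \eqref{eq:one}, each $k_l(S)$ with $l\in S$ is a positive multiple of $\kappa(S)$. By \eqref{eq:two}, a positive combination of two of them is zero. Hence all of them vanish. By induction $k_i\equiv0$ at every clean node, and so $h=0$.
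\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By \eqref{eq:Qbound} and Lemma \ref{lem:analytic}, the functions $\theta\mapsto[Q_a,P_\theta]y_U(x)$ are holomorphic and uniformly bounded on $\Omega$. The same is then true of $G_n$ and $\delta_n$. Taylor expansion at zero gives
\[
(tT)^{-2}G_n(t\theta^\circ)=G_n^\circ+O(t),
\]
uniformly in $n$. By Lemma \ref{lem:witness}, $\liminf_n\delta_n(t\theta^\circ)>0$ for a small fixed $t>0$.

By Montel's theorem, every subsequence of $\delta_n$ has a further subsequence that converges locally uniformly on $\Omega$. Its limit is holomorphic and not identically zero, so its real zeros have Lebesgue measure zero. If the first claim failed, there would be $n_k\to\infty$ for which the sets $\{\delta_{n_k}<1/k\}\cap\Theta$ have measure bounded below. A limit would then vanish on a set of positive measure, a contradiction.

For the second claim it suffices to show that $G_n(\theta)$ converges for each $\theta\in\Theta$. Write $G_n=n^{-1}\sum_ig_i$, sharing the term for $U$ equally among its members. The $g_i$ are bounded. In $g_i$, replace $P_\theta$ by the operator that uses only the rules lying inside $B(i,R)$. The two constructions agree unless an exploration leaves $B(i,R-r)$. As in Lemma \ref{lem:analytic}, the resulting error in supremum norm and total oscillation is at most $C$ times the square root of the probability of that event. By \eqref{eq:chain}, this tends to zero uniformly as $R\to\infty$. The modified $g_i$ is a bounded function of a ball around $i$, so its average converges.
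\end{proof}

\section{Global identification from one transition}\label{sec:C}

\begin{lemma}[The time scale is identified]\label{lem:clock}
For ordinary $i$, $\theta\in\Theta$ and $0\le t<t'\le t_1$,
\[
\|P_{t'\theta}y_i-P_{t\theta}y_i\|\ge c(t'-t).
\]
\end{lemma}

\begin{proof}
Put $\tau=t'-t$, and suppose that $\tau^{-1}\|P_{t'\theta}y_i-P_{t\theta}y_i\|\to0$ along some sequence of networks, nodes, parameters and times. Choose $x$ with $x_i=1$, and let
\[
g(s)=\tau^{-1}\{P_{s\theta}y_i(x)-P_{(s+\tau)\theta}y_i(x)\}.
\]
By Lemma \ref{lem:analytic}, these functions are holomorphic and uniformly bounded on a fixed connected complex neighborhood of $[0,2t_1]$. For $s\in[t_1,2t_1]$, the Markov operator $P_{(s-t)\theta}$ is a contraction, so
\[
|g(s)|\le\tau^{-1}\|P_{t'\theta}y_i-P_{t\theta}y_i\|\to0 .
\]
Vitali's theorem then gives $g(0)\to0$.

However, $\tau g(0)$ is the probability that node $i$ has outcome 0 at time $\tau T$. This happens if the rule that flips $i$ in state $x$ fires exactly once and no other rule targeting $i$ or its input fires. That event has probability at least $\underline\theta\tau Te^{-C\tau T}\ge c\tau$, a contradiction.
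\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Write $\theta=\theta_n$, $\rho=|\vartheta-\theta|$, $\Delta=P_\vartheta-P_\theta$ and $D_n=D_n(\vartheta,\theta)$. Decompose $\vartheta=t\theta+h$ with $h\perp\theta$. Since both points lie in $\Theta$, we have $0<t\le t_1$. Because $G_n$ is bounded and $\delta_n(\theta)$ is bounded below,
\[
c|h|^2\le\vartheta^\top G_n(\theta)\vartheta\le\frac1n\sum_{U\in\cU}\|[Q_\vartheta,P_\theta]y_U\|^2 .
\]
Since $Q_\vartheta$ commutes with $P_\vartheta$, we have $[Q_\vartheta,P_\theta]=\Delta Q_\vartheta-Q_\vartheta\Delta$. For $f=y_U$, the derivative bounds in Lemma \ref{lem:analytic} give
\[
\sum_j\osc_j\Delta f\le2|B_f|\,\|\Delta f\|+C\epsilon_f\rho .
\]
Using \eqref{eq:Qbound} and the fact that each $Q_ay_U$ is in $\cF$, we obtain
\[
|h|\le C_MD_n+C\bar\epsilon\rho .
\]
Next, $\|P_\vartheta y_i-P_{t\theta}y_i\|\le C|h|$. Applying Lemma \ref{lem:clock} at the $\eta n$ or more ordinary nodes gives $c|t-1|\le D_n+C|h|$. Therefore
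\[
\rho\le|t-1|\,|\theta|+|h|\le C_MD_n+C\bar\epsilon\rho .
\]
By Lemma \ref{lem:local}, we can fix $M$ so that $C\bar\epsilon\le1/2$ for all large $n$.
\end{proof}

The distance $D_n$ involves all initial states, whereas least squares sees only
\[
d_n(\vartheta,\theta)^2=\frac1n\sum_f\{m_f(\vartheta)-m_f(\theta)\}^2 .
\]

\begin{lemma}[One initial state suffices]\label{lem:realized}
For every $c_0>0$ there is $c_1>0$ with the following property. For any sequence $\theta=\theta_n\in\Theta$, with probability tending to one, every $\vartheta\in\Theta$ with $D_n(\vartheta,\theta)\ge c_0|\vartheta-\theta|$ satisfies $d_n(\vartheta,\theta)\ge c_1|\vartheta-\theta|$.
\end{lemma}

\begin{proof}
For a unit vector $h$ and $\vartheta\in\Theta$, define
\[
g_f=\int_0^1h^\top\nabla P_{\theta+s(\vartheta-\theta)}f\,ds .
\]
If $h$ is the direction of $\vartheta-\theta$, then $P_\vartheta f-P_\theta f=|\vartheta-\theta|\,g_f$. By Lemma \ref{lem:analytic}, $g_f$ is bounded, is uniformly Lipschitz in $(h,\vartheta)$ in supremum norm, and satisfies $\sum_{j\notin B_f}\osc_jg_f\le C\epsilon_f$. Let $\mathcal K_n$ be the set of pairs $(h,\vartheta)$ with $n^{-1}\sum_f\|g_f\|^2\ge c_0^2$, and fix $M$ so that $C\bar\epsilon\le c_0/2$ for large $n$.

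Fix a point of $\mathcal K_n$, and let $x_f^\star$ be a state maximizing $|g_f|$. By (B4),
\[
\frac1n\sum_fg_f(\mathbf X)^2\ge\frac1n\sum_fI\{\xi=x_f^\star\text{ on }B_f\}\,(\|g_f\|-C\epsilon_f)_+^2 .
\]
The right side has mean at least $\eta^{C_M}c_0^2/4$, a number we call $9c_1^2$. Its variance is $O(1/n)$, because the indicators have a dependency graph of bounded degree. The left side therefore exceeds $4c_1^2$ with probability $1-O(1/n)$.

Apply this on a net in $\mathcal K_n$ so fine that the square root of the left side changes by at most $c_1$ between any point and the nearest net point. The size of the net is bounded in $n$, so a union bound completes the proof.
\end{proof}

\section{Asymptotic normality and variance estimation}\label{sec:D}

Let $\theta$ be the true value. Let $H_n$ be the supremum over $\Theta$ of the norms of the gradient and Hessian of $\vartheta\mapsto n^{-1/2}\sum_f\zeta_fm_f(\vartheta)$. This function is holomorphic on $\Omega$, so $H_n$ is at most a constant times its $L^2(\Omega)$ norm. Lemmas \ref{lem:analytic} and \ref{lem:clt} give $E(H_n^2\mid\mathbf X)\le C$, uniformly in $\theta$ and $\mathbf X$. Expanding the squares in $M_n$,
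\begin{equation}\label{eq:basic}
|M_n(\vartheta)-M_n(\theta)-d_n(\vartheta,\theta)^2|\le2n^{-1/2}H_n|\vartheta-\theta| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
By part (b) and Lemma \ref{lem:realized}, with probability tending to one $\mathbf X$ satisfies
\begin{equation}\label{eq:good}
d_n(\vartheta,\theta)\ge c_1|\vartheta-\theta|\quad\text{for all }\vartheta\in\Theta .
\end{equation}
Condition on such an $\mathbf X$. Then \eqref{eq:basic} gives $|\hat\theta-\theta|\le2H_n/(c_1^2\sqrt n)$. Letting $\vartheta\to\theta$ in \eqref{eq:good} gives $J_n(\theta)\succeq c_1^2I_p$. The estimator is interior with probability tending to one, and expanding its first order condition yields
\[
J_n(\theta)\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_f\nabla m_f(\theta)\zeta_f+O_P(n^{-1/2}).
\]

We next bound $V_n(\theta)$ below. For a unit vector $h$, the score in direction $h$ of the Poisson processes of actual firings has variance at most $Cn$. Its covariance with $f(\mathbf Y)$ is $h^\top\nabla m_f(\theta)$. Its covariance with $\sum_fh^\top\nabla m_f(\theta)f(\mathbf Y)$ is therefore $nh^\top J_nh$. Cauchy--Schwarz gives
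\[
h^\top V_nh\ge(h^\top J_nh)^2/C\ge c .
\]
Lemma \ref{lem:clt} and the Cram\'er--Wold device now give the normal limit with $\Sigma_n(\theta)$. The eigenvalues of this matrix are bounded above and below. By Lemmas \ref{lem:analytic} and \ref{lem:clt}, $\Sigma_n(\hat\theta)-\Sigma_n(\theta)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
(a) The bound \eqref{eq:tail} uses only the size of the inputs and the total weight targeting each node. It therefore holds for $Q^*_\theta$ on $[0,t^*]$. The proof of Lemma \ref{lem:analytic} then shows that $\psi_n$ has uniformly bounded first and second derivatives on $\Theta$. The claims follow from Theorem \ref{thm:main}(c) and the delta method.

(b) Coverage holds by construction. Apply \eqref{eq:basic} with $\vartheta$ as the true value. Under that law,
\[
\Lambda_n(\vartheta)\le\sup_{\vartheta'\in\Theta}\big\{2\sqrt nH_n|\vartheta'-\vartheta|-nd_n(\vartheta',\vartheta)^2\big\},
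\]
so $q_n(\vartheta)\le C\sqrt n$ for every $\vartheta\in\Theta$.

Now suppose that \eqref{eq:good} holds, and let $\rho_0$ be a small constant. If $\vartheta$ and $\vartheta'$ are both within $\rho_0$ of $\theta$, Taylor expansion and $J_n(\theta)\succeq c_1^2I_p$ give $d_n(\vartheta',\vartheta)\ge(c_1-C\rho_0)|\vartheta'-\vartheta|$. If $|\vartheta'-\theta|>\rho_0$, then $d_n(\vartheta',\vartheta)\ge c_1\rho_0-C|\vartheta-\theta|$. For $\vartheta$ in a small fixed ball around $\theta$, we thus have $d_n(\vartheta',\vartheta)\ge c|\vartheta'-\vartheta|$ for all $\vartheta'\in\Theta$. The last display then gives $q_n(\vartheta)\le C$ on that ball.

Under the true value $\theta$, \eqref{eq:basic} and \eqref{eq:good} give
\[
\Lambda_n(\vartheta)\ge nc_1^2|\vartheta-\theta|^2-2\sqrt nH_n|\vartheta-\theta| .
\]
The first bound on $q_n$ confines $\mathcal C_n$ to within $O_P(n^{-1/4})$ of $\theta$. The second then confines it to within $O_P(n^{-1/2})$. Since $\psi_n$ is uniformly Lipschitz, the same rate holds for $\psi_n(\mathcal C_n)$.

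(c) The maximum is at most $D_n(\hat\theta,\theta)$. Fix $\epsilon>0$ and apply Lemma \ref{lem:realized} with $c_0=\epsilon/\operatorname{diam}\Theta$. On the event of that lemma, $D_n(\hat\theta,\theta)\ge\epsilon$ implies $d_n(\hat\theta,\theta)\ge c_1|\hat\theta-\theta|$. By \eqref{eq:basic} and Lemma \ref{lem:analytic}, this forces
\[
\epsilon\le C|\hat\theta-\theta|\le 2CH_n/(c_1^2\sqrt n),
\]
which has probability tending to zero.
\end{proof}

\end{document}
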